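# Compressed Hypothesis Testing with One Fixed Measurement: Reaching the Information Limit without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $n$ independent random variables, $k$ follow an anomalous distribution, and we observe independent realizations of one fixed linear combination of all $n$. Xu and Lai identified the anomalies by searching over all $\binom nk$ hypotheses, and asked for optimal measurements and efficient algorithms. We answer both questions for time-invariant measurements, light-tailed distributions and a growing number of anomalies. We construct a layered measurement, and a decoder that runs in time polynomial in $n$ on a short list of empirical moments. A strong converse shows that the logarithm of its sample size is optimal, up to a factor $1+o(1)$, among all measurement vectors and all decoders. For two exponential distributions, for example, the optimal sample size is
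$$\exp\Big((2+o(1))\sqrt{\log\tbinom nk\,\log(n/\sqrt k)}\Big)$$
whenever $k\to\infty$ and $k\le n/2$. We also show that the Chernoff information bound cannot in general reach this limit.

## I. Introduction

A monitoring system often sees only a weighted sum of many random quantities, such as the total power at a receiver or the total load on a line. The weights can sometimes be chosen at installation but not changed afterwards. One would like to learn from this single stream of numbers which sources are abnormal.

Xu and Lai [1] formulated this problem as compressed hypothesis testing. Their first theorem treats a fixed time-invariant measurement. It shows that $O(k\log n/E)$ samples suffice, where $E$ is the least Chernoff information between two of the $\binom nk$ output distributions. The theorem does not say how large $E$ can be, and its decoder examines every hypothesis. Their paper closes by asking for optimal measurements for general distributions, and for algorithms that avoid exhaustive search.

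In this paper, we solve the two problems together for time-invariant measurements. We define a number $\Lambda$ from the cumulants of the two distributions. Under the assumptions of Section II we prove the following.

- With $e^{(1+\zeta)\Lambda}$ samples, a layered measurement and a successive cancellation decoder find the anomalies. Once the empirical moments are accumulated, decoding takes time polynomial in $n$.
- With $e^{(1-\zeta)\Lambda}$ samples, every measurement vector and every decoder fail with probability tending to one.

For exponential distributions and $k=n^{o(1)}$, the limit is $n^{(2+o(1))\sqrt k}$. Our total running time is almost linear in the number of samples, whereas exhaustive search examines $n^{(1-o(1))k}$ hypotheses.

The idea is as follows. The $r$-th cumulant of the output reveals the leading digits of the $r$-th power sum of the anomalous coefficients. In the example above only about $2\sqrt k$ power sums are visible, too few to solve algebraically for $k$ unknowns. We therefore place the coefficients in tight clusters, and within each cluster on widely separated scales. On each scale the equations become linear and yield one integer subset sum per cluster. Decoding and subtracting one scale after another uses almost every visible digit.

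The extended version [2] of [1] proposes message passing and LASSO decoders and evaluates them numerically. Durgin et al. [3] prove consistency of efficient decoders that use a fresh random matrix at each time. Neither work determines the sample size for a fixed measurement. Prony-type methods recover $k$ points from $2k$ moments [4], and $O(\sqrt n)$ power sums determine a subset of $\{1,\dots,n\}$ [5], a fact applied to mixture learning in [6]. In our setting these approaches lead to sample sizes of the form $n^{O(k)}$ and $n^{O(\sqrt n)}$.

Several of our tools come from earlier work. Chen, De and Servedio [7] estimate power sums of coefficients through cumulants, and use complex analysis to find nonzero cumulants. Diakonikolas, Kane and Stewart [8] cover families of sums by quantizing the logarithm of the Fourier transform, and our converse counts in the same way. The layering follows superposition coding [9] and its digit-level description in [10], and the subset-sum code is a concatenated code [11]. The converse also uses the extraction of a smooth component from a sum (see [12]) and higher-order Fisher information (see [13]).

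Section II gives the model. Section III presents the measurement and the algorithm, and Section IV proves their optimality. Section V evaluates the limit in examples. Section VI returns to the Chernoff information, and Section VII concludes.

## II. Mathematical Models

Let $S\subset\{1,\dots,n\}$ be an unknown set of size $k$. The variables $X_i^j$ are independent, with known law $f_2$ for $i\in S$ and known law $f_1$ otherwise. For one vector $a\in\mathbb R^n$ of our choice, we observe
$$Y_j=\sum_{i=1}^n a_iX_i^j,\qquad 1\le j\le m .$$
Write $P_S$ for the law of $Y_j$. Let $m^*$ be the least $m$ for which some $a$ and some decoder find a uniformly random $S$ with probability at least $1/2$.

Logarithms are natural and $H=\log\binom nk$. All statements concern sufficiently large $n$. The positive constants $c,C$ may change from line to line, and depend only on $f_1,f_2$ and on parameters declared fixed.

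Let $\kappa_r$ denote the $r$-th cumulant, and put $\Delta_r=\kappa_r(f_2)-\kappa_r(f_1)$. Then
$$\kappa_r(P_S)=\kappa_r(f_1)\sum_{i=1}^n a_i^r+\Delta_r\sum_{i\in S}a_i^r. \tag{II.1}$$
Define $\Lambda$ and the numbers $h_r$ by
$$w_r=\frac{\Delta_r^2}{r!\,n^r},\qquad h_r=\tfrac12(\Lambda+\log w_r)_+,\qquad \sum_{1\le r\le n/\log n}h_r=H. \tag{II.2}$$
Informally, $h_r$ is the number of nats that $e^\Lambda$ samples reveal about the $r$-th power sum. An order $r\le n/\log n$ is *active* if $h_r>0$. Let $J$ be the number of active orders.

We make three assumptions.

- **(A1)** The laws $f_1\ne f_2$ do not depend on $n$, and their moment generating functions are finite near $0$.
- **(A2)** The law $f_1$ has a nonzero absolutely continuous part.
- **(A3)** We have $k\to\infty$, $k\le n/2$, and $\Lambda\le n^{1-\eta}$ for a fixed $\eta\in(0,1)$.

By (A1), $|\kappa_r(f_1)|+|\kappa_r(f_2)|\le C^rr!$ and some $\Delta_r$ is nonzero. Hence (II.2) has a unique solution, and $\Lambda\le 2H+O(\log n)$. The bound on $\Lambda$ in (A3) is therefore automatic when $k\le n^{1-2\eta}$. For the pairs in Theorem V.1 it holds for all $k\le n/2$.

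Assumption (A2) is used only for lower bounds on the sample size. Some such condition is needed, since for discrete laws one real number can encode all the $X_i$.

**Lemma II.1.** Let $R=\lceil 2\Lambda/(\eta\log n)\rceil$. Every active order is at most $R$, and
$$h_r\le\Lambda/2,\qquad \Lambda^2\ge\eta H\log n,\qquad R\ge k^{1/3}.$$
In particular, $n^Ce^{CR}=e^{o(\Lambda)}$.

*Proof.* For $r\le n/\log n$ we have $w_r\le(Cr/n)^r\le e^{-r}$. So $h_r\le\Lambda/2$, and an active $r$ is less than $\Lambda\le n^{1-\eta}$. For such $r$ we get $w_r\le n^{-\eta r/2}$, which forces $r\le 2\Lambda/(\eta\log n)$. Thus $H\le J\Lambda/2\le\Lambda^2/(\eta\log n)$. Finally,
$$\frac H{\log n}\ge \frac{k\log(n/k)}{\log n}\ge \frac k{\log_2(2k)}.$$
This gives $R\ge k^{1/3}$ and $\Lambda/\log n\to\infty$. ∎

## III. Taking Layered Time-Invariant Measurements

### A. A Subset-Sum Code

We first need an efficient way to store a sparse binary vector in one integer sum. Let $\mathcal H(p)$ be the binary entropy function.

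**Lemma III.1.** Fix $\theta\in(0,1)$. Suppose $1/n\le p\le1/2$, $n'\le n$, $(1+\theta)n'\mathcal H(p)\le G\le n$, and $G/\log n\to\infty$. There are random integers $y_1,\dots,y_{n'}\in[0,e^G]$ and a decoder with the following property. If $x_1,\dots,x_{n'}$ are independent Bernoulli$(p)$ variables, the decoder recovers them from $\sum y_ix_i$ with failure probability at most $e^{-cG/\log n}$. Construction and decoding take time $n^{O(1)}$.

*Proof.* Let $\alpha=\theta/8$, and let $K$ be a large constant depending on $\theta$. Put
$$n_0=\lceil K\log n/\mathcal H(p)\rceil,\quad G_0=n_0\mathcal H(p),\quad \mu=n_0p,\quad v=\Big\lceil \frac{G}{(1+\theta)G_0}\Big\rceil .$$
Then $K\log n\le G_0\le(K+1)\log n$. Since $p\log2\le\mathcal H(p)\le2p\log n$, we have $K/2\le\mu\le G_0/\log 2$. Split the indices into $v$ blocks, possibly empty, of size at most $n_0$.

*Inner code.* Call a pattern on a block *light* if its weight is at most $(1+\alpha)\mu$. Each light pattern has probability at least $e^{-(1+\alpha)G_0}$, so there are at most $e^{(1+\alpha)G_0}=n^{O(1)}$ of them. Draw independent $u_i$ uniformly from $\{0,\dots,U-1\}$, where $U=\lceil e^{(1+2\alpha)G_0}\rceil$.

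Given the sum of $u_ix_i$ over a block, output a light pattern with that sum, or the zero pattern if there is none. By the Chernoff bound and a union bound, this fails with probability at most
$$e^{-\alpha^2\mu/3}+e^{-\alpha G_0}\le2e^{-\alpha^2\mu/3}.$$

Let $W$ be the true weight of the block and $Z$ its number of wrongly decoded bits. Then $Z\le W+2\mu$, and $Z=0$ on success. Take $\lambda=\alpha^2/48$. Since $\mathbb Ee^{2\lambda W}\le e^{4\lambda\mu}$, the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{\lambda Z}\le1+\big(2e^{-\alpha^2\mu/3+8\lambda\mu}\big)^{1/2}\le e^{\lambda/2}$$
when $K$ is large. The blocks are independent. So the total number of wrong bits exceeds $v$ with probability at most $e^{-\lambda v/2}\le e^{-cG/\log n}$.

*Outer code.* Take a prime $q\in(n,2n]$. The sums $\sum_i(i^j\bmod q)x_i$, $1\le j\le2v$, determine $2v$ Reed–Solomon syndromes of the error vector. These correct any $v$ errors in polynomial time [14].

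*Packing.* We use $v$ sums that are below $nU$ and $2v$ sums that are below $2n^2$. Take these bounds as the bases of a mixed-radix system, and let the digits of $y_i$ be the coefficients of $x_i$ in the $3v$ sums. No carries occur, so $\sum y_ix_i$ reveals every sum. For $K\ge8/\alpha$,
$$y_i\le\exp\big(v((1+2\alpha)G_0+8\log n)\big)\le e^{(1+3\alpha)vG_0}\le e^G.\qquad∎$$

### B. Algorithm

Fix $\zeta\in(0,1)$ and put
$$\theta=\zeta/30,\qquad Q=\lfloor e^{\zeta\Lambda/12}\rfloor,\qquad \tau=1+1/R .$$
For active $r$, let $\ell_r=\lfloor h_r/\log Q\rfloor+2$. For $\ell\ge1$, let $\mathcal A_\ell$ be the set of active $r$ with $\ell_r\ge\ell$. Thus $\mathcal A_1$ contains all $J$ active orders.

A *bucket* is a pair $(\ell,s)$ with $0\le s<|\mathcal A_\ell|$. We call $\ell$ its layer and $s$ its cluster. The number of buckets is $B=\sum_r\ell_r=O(R)$. Since $J\ge2H/\Lambda$,
$$B\log Q\ge H+J\log Q\ge(1+\zeta/7)H. \tag{III.1}$$

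Permute the $n$ indices uniformly at random, and divide them as evenly as possible among the buckets. In each bucket, apply Lemma III.1 with $p=k/n$ and $G=(1-\theta)\log Q$. The lemma applies because $n\mathcal H(p)\le H+\log(n+1)$, (III.1) holds, and $(1-\theta)(1+\zeta/7)>1+\theta$.

An index $i$ in bucket $(\ell(i),s(i))$ receives the coefficient
$$a_i=\frac{t_i}{\sqrt n},\qquad t_i=\tau^{s(i)}\big(1+y_iQ^{-\ell(i)-1}\big)\in[1,3]. \tag{III.2}$$

**Algorithm 1: Successive Cancellation from Sample Cumulants**

1. Compute the cumulants $\hat\kappa_1,\dots,\hat\kappa_R$ of the empirical distribution of $Y_1,\dots,Y_m$. For active $r$, set
$$\hat p_r=\Big(n^{r/2}\hat\kappa_r-\kappa_r(f_1)\sum_{i=1}^nt_i^r\Big)\Big/\Delta_r .$$
2. Solve the linear system $\sum_{s<J}\tau^{rs}k_s=\hat p_r$, $r\in\mathcal A_1$. Round each $k_s$ to the nearest integer. Set $\hat S=\emptyset$.
3. For each layer $\ell=1,2,\dots$ in turn:
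   - For $r\in\mathcal A_\ell$, compute
$$z_r=\frac{Q^{\ell+1}}r\Big(\hat p_r-\sum_{s<J}\tau^{rs}k_s-\sum_{i\in\hat S}\big(t_i^r-\tau^{rs(i)}\big)\Big).$$
   - Solve $\sum_{s<|\mathcal A_\ell|}\tau^{rs}\sigma_s=z_r$, $r\in\mathcal A_\ell$, and round each $\sigma_s$.
   - Decode bucket $(\ell,s)$ from $\sigma_s$ by Lemma III.1, for every $s$. Add the indices found to $\hat S$.
4. Output $\hat S$.

Running times count arithmetic operations, with the cumulants of $f_1,f_2$ and the numbers in (II.2) regarded as given. One may round $\hat p_r$ to $O(\Lambda)$ binary places. All later quantities are then rationals with $n^{O(1)}$ bits.

### C. Number of Samples

Write $p_r(S)=\sum_{i\in S}t_i^r$. We first bound the error in Step 1, uniformly in the growing order $r$.

**Lemma III.2.** Let $t\in[1,3]^n$, $a=t/\sqrt n$ and $m\ge e^\Lambda$. For every $S$, with probability at least $1-e^{-R}$, all active $r$ satisfy
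$$|\hat p_r-p_r(S)|\le e^{CR}(mw_r)^{-1/2}.$$

*Proof.* The errors $\hat\kappa_r-\kappa_r(P_S)$ do not change under translation, so we may center $Y$. Let $M(z)=\mathbb Ee^{zY}$ and $\hat M(z)=m^{-1}\sum_je^{zY_j}$. By (A1) and independence, $|\log M(z)|\le C|z|^2$ for complex $|z|\le c\sqrt n$.

Since $R=o(n)$, on the circle $|z|=2\sqrt R$ we have
$$\mathbb E|\hat M(z)-M(z)|^2\le M(2\operatorname{Re}z)/m\le e^{CR}/m .$$
By Cauchy's formula, the supremum of $|\hat M-M|$ on $|z|\le\sqrt R$ is at most twice its average on that circle. Markov's inequality now shows that, with probability at least $1-e^{-R}$,
$$|\hat M/M-1|\le e^{CR}m^{-1/2}\le1/2\qquad\text{on }|z|\le\sqrt R .$$
The $r$-th derivative of $\log(\hat M/M)$ at $0$ is $\hat\kappa_r-\kappa_r(P_S)$. Cauchy's estimate bounds it by $2r!R^{-r/2}e^{CR}m^{-1/2}$. Since $r!R^{-r/2}\le\sqrt{r!}$ for $r\le R$, the lemma follows from (II.1). ∎

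**Theorem III.3.** Assume (A1) and (A3), and fix $\zeta\in(0,1)$. With the random measurement (III.2) and $m\ge e^{(1+\zeta)\Lambda}$, Algorithm 1 returns $S$ with probability $1-o(1)$, uniformly over all fixed $S$. The measurement is constructed in time $n^{O(1)}$. The algorithm uses only the first $R$ empirical moments, and given these it runs in time $n^{O(1)}$. The degree of these polynomials depends on $\zeta$.

*Proof.* We use two events. The first is that all active $r$ satisfy
$$|\hat p_r-p_r(S)|\le e^{-h_r-\zeta\Lambda/3}\le Q^{-\ell_r-2}. \tag{III.3}$$
It has probability $1-o(1)$ by Lemmas II.1 and III.2.

The second is that every bucket decoder succeeds when given its true subset sum. After the random permutation, the indicator of $S$ is a Bernoulli$(k/n)$ vector conditioned to have weight $k$. That condition has probability at least $c/\sqrt k$ by Stirling's formula. So the second event fails with probability at most $C\sqrt k\,Re^{-cR}$, which tends to zero because $R\ge k^{1/3}$.

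On these two events we show that every rounding is correct.

*The linear systems are stable.* Each one is a polynomial interpolation problem with nodes $\tau^r\in[1,e]$, and $|\tau^r-\tau^{r'}|\ge|r-r'|/R$. The coefficients of a Lagrange polynomial are therefore at most
$$4^R\prod_{r'\ne r}\frac R{|r-r'|}\le4^Re^{2R}$$
in absolute value. Here we used $R^j/j!\le e^R$ on each side of $r$. Solving a system thus multiplies the largest error by at most $e^{CR}=e^{o(\Lambda)}$.

*Step 2 is correct.* Put $\epsilon_i=y_iQ^{-\ell(i)-1}$, so that $0\le\epsilon_i\le Q^{-\ell(i)-\theta}$. For $r\le R$ we have $\tau^{rs(i)}\le e^R$ and
$$0\le(1+\epsilon_i)^r-1-r\epsilon_i\le R^2\epsilon_i^2\le R\epsilon_i. \tag{III.4}$$
Hence $\hat p_r$ is within $e^{o(\Lambda)}Q^{-1}$ of $\sum_{i\in S}\tau^{rs(i)}$. By stability, the rounded $k_s$ is the number of anomalies in cluster $s$.

*Step 3 is correct.* Suppose the layers before $\ell$ have been decoded correctly, and let $r\in\mathcal A_\ell$. By (III.3), the bracket defining $z_r$ is within $Q^{-\ell-2}$ of
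$$\sum_{i\in S:\ \ell(i)\ge\ell}\tau^{rs(i)}\big((1+\epsilon_i)^r-1\big).$$
In layer $\ell$ we have $\epsilon_i^2\le Q^{-2\ell-2\theta}\le Q^{-\ell-1-\theta}$. In later layers we have $\epsilon_i\le Q^{-\ell-1-\theta}$. So (III.4) gives
$$\Big|z_r-\sum_{s<|\mathcal A_\ell|}\tau^{rs}\sum_{i\in S\text{ in bucket }(\ell,s)}y_i\Big|\le e^{o(\Lambda)}Q^{-\theta}.$$
Since $Q^{-\theta}\le e^{-c\Lambda}$, stability shows that each rounded $\sigma_s$ is the true subset sum. Layer $\ell$ is then decoded correctly, and induction completes the proof. ∎

The same proof tolerates independent Gaussian observation noise of known, fixed variance. One subtracts its cumulants in Step 1.

## IV. Optimality among All Time-Invariant Measurements

Now let $a$ be arbitrary. Its coefficients may lie on many scales, and $f_1$ may have atoms or a rough density. We show that the variables with the largest coefficients always create smooth noise, which hides everything about the others except their first few cumulants.

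Write $d_{\rm H}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. This quantity is jointly convex and does not increase under convolution. The total variation distance between $f^{\otimes m}$ and $g^{\otimes m}$ is at most $\sqrt m\,d_{\rm H}(f,g)$.

### A. Distance between Two Hypotheses

**Lemma IV.1.** There are $c_0>0$ and a smooth, even, compactly supported density $u$ of finite Fisher information, both depending only on $f_1$, such that the following holds for large $b$. Any sum of at least $b/4$ independent terms $t_iX_i$, with $X_i\sim f_1$ and $|t_i|\ge1$, has a law of the form
$$(1-\pi)\,u^{*b_0}*\nu+\pi\nu',\qquad b_0=\lfloor c_0b\rfloor,\quad 0\le\pi\le e^{-c_0b},$$
where $\nu,\nu'$ are probability measures.

*Proof.* By (A2), $f_1$ dominates a positive multiple of Lebesgue measure on a bounded set $\Omega$ of positive measure. Cut the line into intervals of length $\delta$. As $\delta\to0$, the interval averages of $1_\Omega$ converge to $1_\Omega$ in $L^1$. So for all $\delta\le\delta_0$, at least half of $\Omega$ lies in intervals of which $\Omega$ fills at least $9/10$.

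Take $\delta=\delta_0/|t_i|$. Then the law of $t_iX_i$ dominates $c$ times a mixture of uniform laws, each on a set filling at least $9/10$ of an interval of length $\delta_0$. The convolution of two such uniform laws has density at least $0.3/\delta_0$ on an interval of length $\delta_0$.

Let $u$ be a density that is the square of a smooth even function supported in $[-\delta_0/2,\delta_0/2]$. It follows that the law of $t_iX_i+t_jX_j$ dominates $c\,u*\nu_{ij}$ for some probability measure $\nu_{ij}$, with $c$ independent of $t_i,t_j$. There are at least $\lfloor b/8\rfloor$ disjoint pairs. By the Chernoff bound, for small $c_0$ at least $b_0$ of them use this component, except with probability $e^{-c_0b}$. ∎

Let $\mathcal M$ index the $b$ largest values $|a_i|$, and rescale $a$ so that the smallest of them equals $b^{-1/2}$. If that value is zero we do not rescale. In that case $P_S$ depends only on $S\cap\mathcal M$, and the next lemma is trivial.

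**Lemma IV.2.** Let $S,T$ be $k$-sets such that $S\cap\mathcal M=T\cap\mathcal M$ has size at most $3b/4$. For $2\le N\le cb$, put
$$D_1=\max_{r<N}\frac{|\Delta_r|}{\sqrt{r!}}\Big|\sum_{i\in S}a_i^r-\sum_{i\in T}a_i^r\Big|,\qquad D_2=k(N/b)^{N/2}.$$
Then
$$d_{\rm H}^2(P_S,P_T)\le ke^{CN}(D_1^2+D_2)+2e^{-c_0b}.$$

*Proof.* Let $\mu_S,\mu_T$ be the laws of $\sum_{i\in S\triangle T}a_iX_i$ under the two hypotheses. Let $\phi$ be the density of $b^{-1/2}(U_1+\dots+U_{b_0})$, where the $U_j$ are independent with density $u$. Apply Lemma IV.1 to the indices in $\mathcal M\setminus S$, with $t_i=\sqrt b\,a_i$. By convexity and contraction, it suffices to bound $d_{\rm H}^2(f,g)$ for $f=\mu_T*\phi$ and $g=\mu_S*\phi$.

Put $\gamma_r=\Delta_r(\sum_Sa_i^r-\sum_Ta_i^r)/r!$. Then $|\gamma_r|\le2k(C/\sqrt b)^r$ for all $r$, and $|\gamma_r|\le D_1/\sqrt{r!}$ for $r<N$. Define
$$A=\sum_{1\le r<N}(-1)^r\gamma_rf^{(r)},\qquad \rho=g-f-A .$$
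We have $(\sqrt g-\sqrt f)^2\le\min\{(g-f)^2/f,\ |g-f|\}$. Using the first bound where $|\rho|\le|A|$ and the second elsewhere gives
$$d_{\rm H}^2(f,g)\le4\int A^2/f+2\|\rho\|_1. \tag{IV.1}$$

*The first term.* For $r<N$, divide the $U_j$ into $r$ groups of size at least $b_0/(2r)$, so that $\phi=\phi_1*\dots*\phi_r$. By Stam's inequality [15], a sum of $j$ i.i.d. variables has at most $1/j$ times the Fisher information of one. Hence $\int\phi_j'^2/\phi_j\le Cr$.

Since $f^{(r)}=\mu_T*\phi_1'*\dots*\phi_r'$, the Cauchy–Schwarz inequality gives
$$\int (f^{(r)})^2/f\le\prod_{j\le r}\int\phi_j'^2/\phi_j\le(Cr)^r .$$
Therefore $\int A^2/f\le e^{CN}D_1^2$.

*The second term.* In this proof a hat denotes the Fourier transform $\int e^{\mathrm i\xi x}\,d\mu(x)$. Let $F(z)=\sum_{r\ge1}\gamma_r(\mathrm iz)^r$, and let $F_0$ be its part of degree less than $N$. Then $\hat\mu_S=\hat\mu_Te^F$ for real $|\xi|\le c\sqrt b$. For all real $\xi$,
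$$\hat\rho=\hat\phi\,\Gamma,\qquad \Gamma=\hat\mu_S-\hat\mu_T(1+F_0).$$
Put $\omega=(1+\xi^2/N)^{N/2}$ and $V_j=e^{C_1N}D_j\,\omega$ for $j=1,2$. Since $|\xi|+1\le2\sqrt{N+\xi^2}$, a large enough constant $C_1$ ensures three facts:

- $|F_0(z)|\le V_1$ on the complex disc $|z-\xi|\le1$;
- $|F(z)-F_0(z)|\le V_2$ on that disc, if $|\xi|+1\le c\sqrt b$;
- $V_2\ge1$, if $|\xi|+1>c\sqrt b$.

Also $|\hat\mu_S'|,|\hat\mu_T'|\le Ck$.

If $V_1,V_2<1$, then $|e^F-1-F_0|\le C(V_1^2+V_2)$ on the disc. Cauchy's estimate then gives $|\Gamma|+|\Gamma'|\le Ck(V_1^2+V_2)$ at $\xi$. Otherwise $V_1^2+V_2\ge1$, and the trivial bound $Ck(1+V_1)$ gives the same conclusion. So on the whole line,
$$|\Gamma|+|\Gamma'|\le ke^{CN}(D_1^2+D_2)\,\omega^2 .$$

As $u$ is smooth, even and compactly supported, $|\hat u(\xi)|\le(1+c\xi^2)^{-1}$ and $|\hat u'(\xi)|\le C|\xi|$. Moreover $b_0-1\ge2N$, and $(1+x/j)^j$ increases with $j$. Consequently
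$$|\hat\phi|+|\hat\phi'|\le C(1+|\xi|)(1+c\xi^2/b)^{-(b_0-1)}\le e^{CN}(1+|\xi|)\,\omega^{-4}.$$
Since $\omega^2\ge1+\xi^2$, the Cauchy–Schwarz inequality and Plancherel's theorem yield
$$\|\rho\|_1\le C(\|\hat\rho\|_2+\|\hat\rho'\|_2)\le ke^{CN}(D_1^2+D_2).$$
Substituting both bounds in (IV.1) proves the lemma. ∎

### B. Number of Samples

**Theorem IV.3.** Assume (A1)–(A3), fix $\zeta\in(0,1)$, and let $m\le e^{(1-\zeta)\Lambda}$. The probability of finding a uniformly random $S$ tends to zero, uniformly over all $a\in\mathbb R^n$ and all decoders. Together with Theorem III.3, this gives
$$\log m^*=(1+o(1))\Lambda .$$

*Proof.* Take $\beta=\zeta/100$, $b=\lceil\beta n\rceil$, $N=2R$ and $\epsilon=e^{-(1-\zeta/2)\Lambda/2}$. By (A3), $N/b\le n^{-\eta}$, so $D_2\le ke^{-2\Lambda}$.

Call $S$ *regular* if $|S\cap\mathcal M|\le3bk/(2n)$. This threshold is at most $\min\{3b/4,\,2\beta k\}$. Since $k\to\infty$, Chebyshev's inequality shows that $S$ is regular with probability $1-o(1)$. For regular $S$, the number of possible sets $S\cap\mathcal M$ is at most $(en/k)^{2\beta k}\le e^{6\beta H}$.

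For $r<N$, the number $\Delta_r\sum_{i\in S\setminus\mathcal M}a_i^r/\sqrt{r!}$ has absolute value at most
$$k\beta^{-r/2}\sqrt{w_r}\le e^{h_r-\Lambda/2+o(\Lambda)}.$$
Cut its range into intervals of length at most $\epsilon$. Using $\Lambda\ge2h_r$, the number of intervals needed is at most
$$\exp\big((h_r-\zeta\Lambda/5)_+\big)\le e^{(1-2\zeta/5)h_r}.$$
Classify the regular sets by $S\cap\mathcal M$ and by these intervals. By (II.2), the number of classes is at most
$$e^{(6\beta+1-2\zeta/5)H}\le e^{(1-\zeta/3)H}.$$

Two sets in one class have $D_1\le\epsilon$. Lemma IV.2 gives $d_{\rm H}^2\le e^{-(1-\zeta/2-o(1))\Lambda}$. Their $m$-sample laws are therefore within $e^{-\zeta\Lambda/5}$ in total variation.

Compare every member of a class $\mathcal C$ with one representative. For any decoder this gives
$$\sum_{S\in\mathcal C}P_S^{\otimes m}(\hat S=S)\le1+|\mathcal C|e^{-\zeta\Lambda/5}.$$
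Sum over the classes and divide by $e^H$. The success probability is at most $o(1)+e^{-\zeta H/3}+e^{-\zeta\Lambda/5}$. ∎

## V. Examples of the Optimal Number of Samples

Let $M_1,M_2$ be the moment generating functions of $f_1,f_2$. Near $0$, put
$$\psi(z)=\log(M_2(z)/M_1(z))=\sum_r\Delta_rz^r/r!.$$

**Theorem V.1.** Assume (A1), (A2), $k\to\infty$ and $k\le n/2$. Suppose that $\psi'$ extends to a meromorphic function on $\mathbb C$, with at least one pole and only simple poles. Then (A3) holds and $\log m^*=\Theta(\sqrt{H\log n})$. If the pole nearest to the origin is unique, then
$$\log m^*=(2+o(1))\sqrt{\log\tbinom nk\,\log(n/\sqrt k)}. \tag{V.1}$$

*Proof.* Let $z_1,\dots,z_q$ be the poles of least modulus $\varrho$, with residues $\nu_1,\dots,\nu_q$. For some $\varrho_1>\varrho$,
$$\frac{\Delta_r}{(r-1)!}=-\sum_j\nu_jz_j^{-r}+O(\varrho_1^{-r}).$$
The Vandermonde matrix of the $z_j^{-1}$ is invertible. So among any $q$ consecutive large orders, one has $|\Delta_r|\ge c(r-1)!\varrho^{-r}$, and hence $w_r\ge n^{-2r}$.

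Let $L=\sqrt{20qH\log n}$. At least $L/(5q\log n)$ orders $r\le L/(4\log n)$ satisfy $L+\log w_r\ge L/2$. With $L$ in place of $\Lambda$, the sum in (II.2) is then at least $H$. Thus $\Lambda\le L$, and (A3) holds with $\eta=1/3$. Lemma II.1 gives the matching lower bound on $\Lambda$, and Theorem IV.3 applies.

Now let $q=1$ and $\lambda=\log(n/\sqrt k)$. We have $R=\Theta(\sqrt{H/\log n})=\sqrt k\,n^{o(1)}$. Apart from finitely many orders, uniformly for $r\le R$,
$$\log w_r=-r\log(n/r)+O(r)=-r\log(n/R)+O(R)=-r\lambda+o(\Lambda).$$
Since $R\lambda\ge\Lambda$, equation (II.2) becomes
$$H=\tfrac12\sum_{r\ge1}(\Lambda-r\lambda)_++o(R\Lambda)=(1+o(1))\frac{\Lambda^2}{4\lambda}.\qquad∎$$

### A. Example 1: exponential and gamma random variables

For two distinct gamma laws with shapes $\alpha_1,\alpha_2$ and scales $\theta_1,\theta_2$,
$$\psi'(z)=\frac{\alpha_2\theta_2}{1-\theta_2z}-\frac{\alpha_1\theta_1}{1-\theta_1z}.$$
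The nearest pole is unique, so (V.1) holds. In particular,
$$m^*=n^{(2+o(1))\sqrt k}\quad\text{for }k=n^{o(1)},$$
$$\log m^*\sim\sqrt{(2\log2)\,n\log n}\quad\text{for }k=\lfloor n/2\rfloor .$$

### B. Example 2: Gaussian random variables

Let $j\in\{1,2\}$ count how many of the mean and the variance differ. Then $\Lambda=2H/j+O(\log n)$. For $k\to\infty$ with $k\le n^{1-2\eta}$,
$$m^*=\tbinom nk^{2/j+o(1)}. \tag{V.2}$$

### C. Example 3: a dichotomy for sub-Gaussian random variables

Let both laws be sub-Gaussian, and assume (A2). Then $M_1,M_2$ are entire of order at most $2$, and $\psi'=M_2'/M_2-M_1'/M_1$ has only simple poles. If it has a pole, Theorem V.1 gives $\log m^*=\Theta(\sqrt{H\log n})$.

Otherwise $M_1$ and $M_2$ have the same zeros, with multiplicity. By Hadamard's factorization theorem, $\psi$ is a polynomial of degree at most $2$. One law is then the other convolved with a possibly degenerate Gaussian, and (V.2) holds in its stated range. So a Gaussian perturbation is the only sub-Gaussian anomaly that costs a fixed power of $\binom nk$.

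## VI. The Largest Chernoff Information

The bound in [1] is governed by
$$E^*=\sup_a\min_{S\ne T}\mathrm C(P_S,P_T),\qquad \mathrm C(f,g)=\sup_{0<\lambda<1}\Big(-\log\int f^\lambda g^{1-\lambda}\Big).$$
This quantity asks one vector to separate every pair of hypotheses, whereas Theorem III.3 asks a random vector to identify each fixed $S$. The next theorem shows that the two criteria have exponents of the same order, but that the constants can differ.

**Theorem VI.1.** Under (A1)–(A3),
$$(1-o(1))\Lambda\le\log(1/E^*)\le C\Lambda .$$
If in addition $k=n^{o(1)}$, then $1/E^*\ge n^{(3/\sqrt2-o(1))\sqrt k}$.

Since $3/\sqrt2>2$, no choice of $a$ makes the bound $O(k\log n/E)$ reach the limit of Example 1 when $k=n^{o(1)}$.

*Proof.* The function of $\lambda$ defining $\mathrm C$ is concave and nonnegative, and at $1/2$ it equals $-\log(1-d_{\rm H}^2/2)$. Hence $\mathrm C\ge d_{\rm H}^2/2$ always, and $\mathrm C\le2d_{\rm H}^2$ when $d_{\rm H}\le1$.

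*Lower bound.* For a vector with least Chernoff information $E$, maximum likelihood errs with probability at most $e^{H-mE}$. Since $H=e^{o(\Lambda)}$, Theorem IV.3 gives the first inequality.

*Upper bound.* Draw the $t_i$ independently and uniformly from $[1+\frac{2i-2}{2n},1+\frac{2i-1}{2n}]$. Suppose $|S\setminus T|=\ell\ge1$, and let $j=\min(\ell,J)$. Choose $j$ active orders and $j$ indices in $S\setminus T$, and condition on the other $t_i$.

Consider the map from the $j$ remaining variables to their $j$ power sums. As in [16], its Jacobian is the product of a positive integer, a Vandermonde determinant and a Schur polynomial. The Schur polynomial is at least $1$ on $[1,2]^j$. So the Jacobian has constant sign and absolute value at least $(2n)^{-j(j-1)/2}$. The map is injective, because the determinant of its matrix of difference quotients is an average of Jacobians.

For a large constant $K$, the probability that $|p_r(S)-p_r(T)|\le e^{-K\Lambda}$ for all active $r$ is therefore at most
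$$(2n)^{j^2}(2e^{-K\Lambda})^j\le e^{-2j\Lambda}.$$
The number of pairs $(S\setminus T,T\setminus S)$ with this $\ell$ is at most $\min(n^{2\ell},e^{2H})\le e^{j\Lambda}$. A union bound over $\ell$ shows that some $t$ separates all pairs by more than $e^{-K\Lambda}$.

By Lemma III.2, $m=\lceil e^{(2K+2)\Lambda}\rceil$ samples then distinguish every pair with error $o(1)$. Hence $m\,d_{\rm H}^2\ge1/4$ for every pair, and $E^*\ge1/(8m)$.

*The case $k=n^{o(1)}$.* Fix $0<\gamma_0<3/\sqrt2$. Put $\gamma=\gamma_0\sqrt k$, $N=\lceil2\gamma\rceil$ and $b=\lceil n/2\rceil$. Normalize an arbitrary $a$ as in Section IV, so that $t_i=\sqrt b\,a_i\in[-1,1]$ for $i\notin\mathcal M$.

Some interval $[t_0,t_0+n^{-1/4}]$ with $|t_0|\le1$ contains $t_i$ for at least $n^{3/4}/5$ of these indices. They form at least $n^{(3/4-o(1))k}$ sets $S$ of size $k$. For $r<N$, quantize $\sum_{i\in S}(t_i-t_0)^r\in[0,kn^{-r/4}]$ with step $n^{(r-\gamma)/2}$. The number of cells is at most
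$$(2k)^N\,n^{\sum_{r\ge1}(\gamma/2-3r/4)_+}\le n^{(\gamma_0^2/6+o(1))k}.$$
Since $\gamma_0^2/6<3/4$, two distinct sets $S,T$ share a cell.

The binomial theorem gives $|p_r(S)-p_r(T)|\le2^rn^{(r-\gamma)/2}$ for $r<N$. Thus $D_1\le(CN)^{N/2}n^{-\gamma/2}$. Because $k=n^{o(1)}$, Lemma IV.2 gives $d_{\rm H}^2(P_S,P_T)\le n^{-(1-o(1))\gamma}$. Letting $\gamma_0\uparrow3/\sqrt2$ completes the proof. ∎

## VII. Conclusion

We have determined the logarithm of the number of samples that one fixed mixed measurement needs to identify a growing number of anomalies, including its leading constant. A layered measurement and a polynomial-time moment decoder attain this limit, so exhaustive search offers no gain at this order.

The following questions remain open.

- What is the leading constant of $\log(1/E^*)$, and can an efficient decoder attain it for all $S$ with one deterministic vector?
- How large is the $o(\Lambda)$ term, and does efficient decoding increase it?
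- Our scheme needs accurate knowledge of the cumulants and coefficients. What is the limit when they are known only approximately?
- What replaces (II.2) for heavy-tailed or dependent random variables?
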